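\documentclass[11pt,leqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Prb}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\phi}{\varphi}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Rates of convergence for Markov chain approximations of elliptic drift control problems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controlled stochastic delay equation, stopped on leaving a domain or at a finite horizon, is replaced by a locally consistent chain with time step $h$ and jumps of order $\sqrt h$. We bound the resulting error in the minimal costs. The data are bounded, the diffusion coefficient is uncontrolled and uniformly elliptic, and the domain satisfies a uniform exterior ball condition. No regularity of the transition probabilities is needed. For Lipschitz data, a $\frac12$-H\"older initial segment and one-step moments accurate to $O(h^{3/2})$, the error is of order $\sqrt h$ up to a power of $\log(1/h)$. In the worst case it is at least of order $\sqrt h\log(1/h)$. Convergence with an explicit bound persists when drift and costs are only uniformly continuous and the diffusion coefficient is H\"older of order greater than $\frac12$.
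\end{abstract}

\section{Introduction}

A control problem in continuous time is usually solved numerically by solving another one, in which the state moves on a grid at discrete times. In the Markov chain method of \citet{KD} the two problems are linked by local consistency alone: a step of the chain has to reproduce, approximately, the mean and the covariance prescribed by the original dynamics. We ask how far apart the two minimal costs can be when the dynamics have memory.

\citet{FR} consider a scalar stochastic delay differential equation (SDDE) with bounded Lipschitz coefficients, controlled drift and elliptic diffusion coefficient, stopped on leaving an interval. Their main theorem states that the discrete minimal costs converge as the time step $h$ tends to zero. More general delay systems are treated by \citet{Ku}. These proofs rest on weak compactness and give no rate, and we know of no published rate for such chains.

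Error bounds exist for related schemes. \citet{FN} discretise controlled SDDEs in time only. \citet{Do} and \citet{Ta} reach the order $h^{1/8}$ for path-dependent costs. They allow the volatility to be controlled, but for a given action the law of a step must not depend on the path. For the time discretisation of path-dependent mean field problems see \citet{BCLR} and \citet{LT}; the latter obtain the order $h^{1/4}$. The order $h^{1/2}$ is known for random walk approximations of Markovian backward equations \citep{BGGL}. In the absence of control, \citet{KKM} couple diffusions with Markov chains having smooth step densities, and \citet{HT} bound the weak error of the Gaussian Euler scheme for functional equations.

Our result, Theorem~\ref{ThMain}, holds in any dimension. It assumes bounded data, an uncontrolled and uniformly elliptic diffusion coefficient, a uniform exterior ball condition and jumps of order $\sqrt h$. Suppose that the diffusion coefficient is $\alpha$-H\"older in the supremum norm with $\alpha>\frac12$, and that drift and costs are $\alpha_0$-H\"older. Suppose also that the initial segment is $\frac12$-H\"older and the one-step moments are accurate to $O(h^{1+\alpha/2})$. Then the error is
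\begin{equation}\label{EqIntro}
O\bigl(h^{\min\{\alpha_0/2,\ \alpha-1/2\}}\log^{62}(1/h)\bigr).
\end{equation}
For Lipschitz data this is the order $\frac12$ up to logarithms, as in the approximation of a random walk by \citet{KMT}. The power of $h$ is optimal whenever $\alpha_0\le2\alpha-1$, and a logarithmic factor is then unavoidable. We do not claim that the power $62$ is optimal, nor the exponent $\alpha-\frac12$ for $\alpha<1$.

The proof exchanges the steps of the chain for Gaussian steps one at a time, as in Lindeberg's method. It lets the controller displace the argument of the coefficients, as in the shaking technique of \citet{Kr}. The new point is that the permitted displacement changes during the exchange. Replacing step $n$ is paid for by an additional displacement of the position at step $n+j$ which is proportional to $1/j$. The total displacement is then a harmonic sum. A small additional drift is removed by a change of measure. This last device, and the threshold $\alpha>\frac12$, are familiar from the generalised couplings of \citet{KS} and \citet{HT}.

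Sections~\ref{SectProblem} and~\ref{SectChains} describe the control problem and the chains. In Section~\ref{SectGauss} we introduce the perturbed Gaussian problems and carry out the exchange of one step. Section~\ref{SectRate} contains the error bound and the lower bound. The regularity estimate behind the exchange is proved in the Appendix.

\section{The control problem}\label{SectProblem}

Fix a delay length $r>0$, a horizon $\bar T>0$, a discount rate $\beta\ge0$, a compact metric space $\Gamma$ of actions and a non-empty open set $O\subset\R^d$. Let $D_0$ be the space of c\`adl\`ag functions $[-r,0]\to\R^d$ with the supremum norm $\|\cdot\|$. The segment of a path $\psi$ at time $t$ is $\psi_t:=\psi(t+\cdot)\in D_0$. For a continuous $\phi\in D_0$ consider
\begin{equation}\label{EqSDDE}
dX(t)=b\bigl(X_t,u(t)\bigr)\,dt+\sigma(X_t)\,dW(t),\qquad X_0=\phi,
\end{equation}
where $b:D_0\times\Gamma\to\R^d$ and $\sigma:D_0\to\R^{d\times d}$. Put $a:=\sigma\sigma\tp$. The costs are given by $k:D_0\times\Gamma\to\R$ and $g:\R^d\to\R$.

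Let $K\ge1$ and $\alpha\in(\frac12,1]$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing with $\omega(0)=0$. We assume:
\begin{enumerate}
\item[(A1)] Drift and costs: $b$, $k$, $g$ are bounded by $K$ and have modulus of continuity $\omega$ in the state argument, uniformly in the action. For continuous $\psi$, the functions $b(\psi,\cdot)$ and $k(\psi,\cdot)$ are continuous.
\item[(A2)] Diffusion coefficient: $|\sigma|\le K$ and $|\sigma(\psi)-\sigma(\psi')|\le K\|\psi-\psi'\|^\alpha$.
\item[(A3)] Ellipticity: $a\ge K^{-2}\Id$.
\item[(A4)] Exterior balls: $O^c$ is a union of closed balls of radius $1/K$.
\end{enumerate}
Every convex $O$, including $\R^d$, satisfies (A4). So does a bounded $C^2$ domain when $K$ is large.

An \emph{admissible control} consists of a stochastic basis, a $d$-dimensional Wiener process $W$, a progressively measurable $\Gamma$-valued process $u$ and an adapted solution $X$ of \eqref{EqSDDE}. With $\tau:=\inf\{t\ge0\mid X(t)\notin O\}\wedge\bar T$, its costs are
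\[
J:=\E\Bigl(\int_0^\tau e^{-\beta t}k\bigl(X_t,u(t)\bigr)\,dt+g\bigl(X(\tau)\bigr)\Bigr).
\]
The infimum of $J$ over all admissible controls is denoted by $V(\phi)$.

Uniqueness of solutions will not be used. Existence is needed for controls that are constant between the points of a time grid, with values drawn from Borel kernels of the past. For a constant action the coefficients are bounded and continuous, so the martingale problem has solutions. They can be selected measurably in the initial segment and the action, and then concatenated \citep[Sections 6.1 and 12.1]{SV}.

\section{Approximating chains}\label{SectChains}

We use the chains of \citet{FR}. Let $M\in\mathbb N$ and $h:=r/M$. Let $S_h\subset\R^d$ have finitely many points in each bounded set, and let $p^M$ be a transition function from $S_h^{M+1}\times\Gamma$ to $S_h$. A \emph{discrete admissible control} is a sequence $(u(n))$ with finitely many values in $\Gamma$, adapted to some filtration $(\mathcal F_n)$. It comes with an adapted chain $(\xi(n))_{n\ge-M}$ such that, given $\mathcal F_n$, the law of $\xi(n+1)$ is $p^M(\xi(n-M),\dots,\xi(n),u(n),\cdot)$. Write $\bar\xi(t):=\xi(\lfloor t/h\rfloor)$. We require the following under every control, for some $\delta_M\ge0$.
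\begin{enumerate}
\item[(i)] Initial condition: $\xi(-M),\dots,\xi(0)$ are fixed, and $|\xi(n)-\phi(nh)|\le K\sqrt h$ for $n\le0$.
\item[(ii)] Local consistency: for $n\ge0$,
\begin{gather*}
\bigl|\E\bigl(\xi(n+1)-\xi(n)\mid\mathcal F_n\bigr)-h\,b(\bar\xi_{nh},u(n))\bigr|\le h\delta_M,\\
\bigl|\Cov\bigl(\xi(n+1)\mid\mathcal F_n\bigr)-h\,a(\bar\xi_{nh})\bigr|\le h\delta_M.
\end{gather*}
\item[(iii)] Jump heights: $|\xi(n+1)-\xi(n)|\le K\sqrt h$ for $n\ge0$.
\end{enumerate}
For instance, let $d=1$, $K\in\mathbb N$ and $h$ be small. The chain on $\sqrt h\,\mathbb Z$ which moves by $\pm K\sqrt h$ with probabilities $a/(2K^2)\pm\sqrt h\,b/(2K)$, and otherwise stays put, has $\delta_M\le K^2h$.

With $N_h:=\min\{n\ge0\mid\xi(n)\notin\bar O\}\wedge\lfloor\bar T/h\rfloor$, the discrete costs are
\[
J^M:=\E\Bigl(\sum_{n<N_h}h\,e^{-\beta nh}k\bigl(\bar\xi_{nh},u(n)\bigr)+g\bigl(\xi(N_h)\bigr)\Bigr).
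\]
Their infimum is $V^M(\phi)$. The accuracy of the discretisation is measured by
\begin{equation}\label{EqEpsM}
\eps_M:=\sqrt h+\delta_M^{1/\alpha}+\sup_{|s-t|\le h}|\phi(s)-\phi(t)|.
\end{equation}

Apart from two moments and the range, the law of a step may depend on the past and on the action in any way. We therefore avoid comparing two chains with each other. Both $V$ and $V^M$ will be compared with the value of a third problem.

\section{Perturbed Gaussian problems}\label{SectGauss}

From now on $C$ denotes constants that depend only on $K,d,\bar T,\beta$. Replacing $\omega(s)$ by $\omega(s)+s^\alpha$, we assume $\omega(s)\ge s^\alpha$. Note that $\omega(ts)\le(1+t)\omega(s)$. We group $\nu:=\lceil\eps_M^2/h\rceil$ time steps into one and set
\begin{gather*}
\eps:=\sqrt{\nu h}\in[\eps_M,\sqrt2\,\eps_M],\qquad t_i:=i\eps^2,\qquad N:=\lfloor\bar T/\eps^2\rfloor,\\
\ell:=\log(1/\eps),\qquad \cE:=\ell^{62}\bigl(\omega(\eps)+\eps^{2\alpha-1}\bigr).
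\end{gather*}
We aim at $|V^M(\phi)-V(\phi)|\le C\cE$ for small $\eps$. All costs are bounded, so \emph{we assume throughout that $\eps$ is sufficiently small and that $\cE\le1$}. We write $O(\eps^\infty)$ for quantities that are $O(\eps^p)$ for every $p$, uniformly in everything except $K,d,\bar T,\beta$. Events of such probability are called \emph{negligible}.

Further parameters are
\[
q:=\ell^2,\quad m:=\lceil\ell^4\rceil,\quad\kappa:=\ell^{14},\quad\rho:=\ell^{16},\quad\varsigma:=\rho\eps^\alpha,\quad\vartheta_j:=\ell^3\varsigma\sqrt j.
\]
Let $H$ be the largest of the numbers $m,2m,4m,\dots$ not exceeding $\ell^{-48}\eps^{-2\alpha}$. Then
\begin{equation}\label{EqH}
\vartheta_H\le\ell^{-5},\qquad\kappa/H\le2\eps\cE.
\end{equation}

Histories $x=(x_1,\dots,x_i)\in(\R^d)^i$ carry the norm $|x|:=\max_l|x_l|$, and $x_0:=0$. A function with index $i$ reads only the first $i$ entries of a longer sequence. Let $\hat x$ be the continuous path that equals $\phi$ on $[-r,0]$, equals $\phi(0)+\eps x_l$ at $t_l$, is linear in between and is constant after $t_i$. For $\pi=(\pi_l)_{0\le l<\nu}$ in the compact space $\Pi:=\mathcal P(\Gamma)^\nu$ put
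\[
b_i(x,\pi):=\frac1\nu\sum_{l<\nu}\int_\Gamma b(\hat x_{t_i+lh},\gamma)\,\pi_l(d\gamma),\qquad
\sigma_i(x):=\Bigl(\frac1\nu\sum_{l<\nu}a(\hat x_{t_i+lh})\Bigr)^{1/2}.
\]
Define $k_i$ like $b_i$, with $e^{-\beta(t_i+lh)}k$ in place of $b$, and let $g_i(x):=g(\phi(0)+\eps x_i)$.

Each scalar component $f$ of $b_i,k_i,g_i$ satisfies $|f(x)-f(x')|\le\omega(\eps)(1+|x-x'|)$. Replace it by $\inf_{x'}\{f(x')+\omega(\eps)|x-x'|\}$, and convolve with a smooth probability density supported in the unit ball. This changes $f$ by at most $2\omega(\eps)$ and makes it smooth in $x$ with Lipschitz constant $\omega(\eps)$. Do the same for the entries of $\sigma_i$, with $C\eps^\alpha$ in place of $\omega(\eps)$. We keep the old names for the new functions. They are bounded by $C$ and continuous in $(x,\pi)$, and $\sigma_i$ is symmetric with $\sigma_i\ge\Id/C$.

The exit is modelled by weights. Let $\chi_{-1}:=1$, $\chi_N:=0$ and
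\[
\chi_i(x):=1\wedge\min_{0\le l\le i}\eps^{-1}\dist\bigl(\phi(0)+\eps x_l,O^c\bigr),\qquad0\le i<N.
\]
The costs of step $i$ are
\[
c_i:=\eps^2\chi_ik_i\quad(i<N),\qquad c_N:=\sum_{i=0}^N(\chi_{i-1}-\chi_i)g_i,\qquad c_i:=0\quad(i>N).
\]

A \emph{budget} is a pair $B=(R,D)$ of bounded non-negative sequences. An action at step $i$ is a triple $(\pi,z,v)\in\Pi\times(\R^d)^i\times\R^d$ with $|z_l|\le R_l$ for $l\le i$ and $|v|\le D_i$. The displacement $z$ is chosen afresh at each step. Set $w_i^B:=0$ for $i>N$ and
\begin{equation}\label{EqBellman}
w^B_i(x):=\min_{\pi,z,v}\Bigl\{c_i(x+z,\pi)+\E w^B_{i+1}\bigl(x,\,x_i+v+\eps b_i(x+z,\pi)+\sigma_i(x+z)\eta\bigr)\Bigr\},
\end{equation}
where $\eta$ is standard normal in $\R^d$. Fix Borel minimisers for all $i\ge0$. They generate a process $\sX$; write $\E^B_{i,x}$ for the expectation when it starts from the history $x$ at step $i$.

\begin{lemma}\label{LemShift}
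We have $|w_i^B|\le C$, and $w_i^B(x)$ is Lipschitz in $(x,B)$ for the supremum norms, with constant $C\eps^{-2}$. Let $B'=(R',D')\ge B$ and $1\le i\le j$. Let $y$ be a sequence with $|y_l|\le R'_l-R_l$ for $l<j$ and $|y_{l+1}-y_l|\le D'_l-D_l$ for $i\le l<j$. Then
\begin{equation}\label{EqShift}
w_i^{B'}(x+y)-w_i^B(x)\le\E^B_{i,x}\bigl(w_j^{B'}(\sX+y)-w_j^B(\sX)\bigr).
\end{equation}
In particular,
\begin{equation}\label{EqEdit}
w_i^{B'}(x+y)\le w_i^B(x)\qquad\text{if $y_i=0$ and $|y_l|\le R'_l-R_l$ for $l<i$.}
\end{equation}
\end{lemma}

\begin{proof}
Boundedness follows from $\sum_i\sup|c_i|\le C$. Write $z_l=R_lz_l'$ and $v=D_iv'$, with $z_l'$, $v'$ in the unit ball. The Gaussian law in \eqref{EqBellman} is then $C$-Lipschitz in $(x,B)$ for the total variation distance. Hence
\[
\operatorname{Lip}(w_i)\le\operatorname{Lip}(w_{i+1})+C+2\operatorname{Lip}(c_i).
\]
Since $\sum_i\operatorname{Lip}(c_i)\le CN$, the Lipschitz bound follows.

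If $(\pi,z,v)$ is optimal at step $i$ for $(x,B)$, then $(\pi,z-y,v+y_{i+1}-y_i)$ is permitted for $(x+y,B')$. It has the same costs and shifts the next position by $y_{i+1}$. This is \eqref{EqShift} for $j=i+1$, and the general case follows by iteration. For \eqref{EqEdit}, extend $y$ by zero and take $j>N$.
\end{proof}

Call a budget \emph{small} if $R\le\rho$ and $D\le6\kappa/H$. By \eqref{EqH}, the drift in \eqref{EqBellman} is then at most $C\eps$. Let $\Delta^n$ be the budget whose only non-zero entries are
\[
R_{n+j}=\kappa/j\quad(j\ge1),\qquad D_{n+H}=\kappa/H.
\]
The next result says that three times this budget pays for any change of the law of one step that nearly preserves two moments.

\begin{prop}\label{PropExchange}
Let $0\le n<N$ and $x\in(\R^d)^n$, and let $B$ be a budget such that $B+3\Delta^n$ is small. Let $\zeta,\zeta'$ be random vectors with
\begin{equation}\label{EqMatch}
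\begin{gathered}
\E\zeta=\E\zeta',\qquad|\E\zeta\zeta\tp-\E\zeta'{\zeta'}\tp|\le\ell\varsigma,\\
\Prb(|\zeta|>t)+\Prb(|\zeta'|>t)\le Ce^{-t^2/C}\quad(t\ge0).
\end{gathered}
\end{equation}
Then
\[
\E w_{n+1}^{B+3\Delta^n}(x,x_n+\zeta)\le\E w_{n+1}^B(x,x_n+\zeta')+\eps^3.
\]
\end{prop}

\begin{proof}
For $j\ge m$, $y=(y_m,\dots,y_j)$ and $\lambda\in[0,1]$ put
\begin{gather*}
[y]:=(x,x_n,\dots,x_n,x_n+y_m,\dots,x_n+y_j)\in(\R^d)^{n+j},\\
f_j(\lambda,y):=w_{n+j}^{B+(1+\lambda)\Delta^n}([y]).
\end{gather*}
These functions are non-increasing in $\lambda$. Let $s_l^\circ:=\sigma_{n+l}(x,x_n,\dots,x_n)$, and let $\eta_0,\eta_1,\dots$ be independent standard normal vectors. Set $G_j:=\sum_{l<j}s_l^\circ\eta_l$ and $\Sigma_j:=\Cov(G_j)$.

We first look $m$ steps ahead. Take $\zeta,\zeta'$ independent. Let $\sX$ be the optimal process for $B$ started from $(x,x_n+\zeta')$, and put $\Lambda:=\sX_{n+m}-\sX_{n+1}$. Let $\mu_0$ and $\mu_1$ be the laws of $\zeta'+\Lambda$ and $\zeta+\Lambda$.

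Condition on values of $\zeta,\zeta'$ of norm at most $\ell$. Apply \eqref{EqShift} between the steps $n+1$ and $n+m$, with $B'=B+3\Delta^n$ and $y_l=(\zeta-\zeta')\mathbf 1_{\{l>n\}}$. Outside a negligible event, both $\sX$ and $\sX+y$ stay within $C\ell m\le\kappa/m$ of $x_n$ during these steps. Then \eqref{EqEdit} gives
\[
w_{n+m}^{B+3\Delta^n}(\sX+y)\le f_m(1,\zeta+\Lambda),\qquad w_{n+m}^B(\sX)\ge f_m(0,\zeta'+\Lambda).
\]
It is therefore enough to prove
\begin{equation}\label{EqGoal}
\int f_m(1,\cdot)\,d\mu_1\le\int f_m(0,\cdot)\,d\mu_0+\eps^4.
\end{equation}

The means of $\mu_0$ and $\mu_1$ agree. As $|\E(\Lambda\mid\zeta,\zeta')|\le Cm\eps$, their second moments differ by at most $2\ell\varsigma$. We claim that, for $i=0,1$ and Borel functions with $0\le\psi(y)\le\eps^{-C}(1+|y|^2)$,
\begin{equation}\label{EqComparable}
C^{-1}\E\psi(G_m)-O(\eps^\infty)\le\int\psi\,d\mu_i\le C\E\psi(G_m)+O(\eps^\infty).
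\end{equation}
Condition again on $\zeta,\zeta'$ of norm at most $\ell$. Until $\sX$ moves further than $\rho$ from $x_n$, the conditional means and covariances of its steps are within $C\varsigma$ of those of $G$. After that time, let it use the steps of $G$; this modifies $\Lambda$ on a negligible event. By Lemma~\ref{LemTools}(c) in the Appendix, the laws of the modified $\Lambda$ and of $G_m-G_1$ have mutual densities of $L^q$ norm at most $2$.

Next let $|z|\le\ell$. The logarithm of either mutual density of $z+G_m-G_1$ and $G_m$ is bounded in modulus by $C(1+|\eta|/\ell+|\eta|^2/m)$, where $\eta$ is the standardised argument. These densities thus have $L^q$ norm at most $C$. Two applications of Lemma~\ref{LemTools}(a) yield each inequality in \eqref{EqComparable}. The negligible events contribute $O(\eps^\infty)$ by the Cauchy--Schwarz inequality.

Now let $\mu_\lambda:=(1-\lambda)\mu_0+\lambda\mu_1$. These laws have Lebesgue densities, and $\Phi(\lambda):=\int f_m(\lambda,\cdot)\,d\mu_\lambda$ is Lipschitz. For almost every $\lambda$, take $\cA$ and the polynomial $Q$ from Lemma~\ref{LemReg} in the Appendix. By that lemma and \eqref{EqComparable},
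\begin{align*}
\Phi'(\lambda)&=\int\partial_\lambda f_m\,d\mu_\lambda+\int(f_m-Q)\,d(\mu_1-\mu_0)+\int Q\,d(\mu_1-\mu_0)\\
&\le-C^{-1}(\cA-\eps^4)+C\cA/\ell+O(\eps^\infty)\;\le\;\eps^4.
\end{align*}
Integration over $\lambda$ gives \eqref{EqGoal}.
\end{proof}

\section{Rate of convergence of the minimal costs}\label{SectRate}

The SDDE and the chain are now treated together. Fix an admissible control for one of them. In the case of the chain, let $X:=\bar\xi$, $\tau:=hN_h$, $J:=J^M$, and interpolate $u$ piecewise constantly. Let $\cG_i$ be the $\sigma$-algebra generated by $X$ up to time $t_i$, and write $\E_i:=\E(\,\cdot\mid\cG_i)$. Put
\begin{gather*}
\sx_i:=\frac{X(t_i)-X(0)}\eps,\qquad\zeta_i:=\sx_{i+1}-\sx_i,\qquad o_i:=\sup_{t_i\le t\le t_{i+1}}\frac{|X(t)-X(t_i)|}\eps,\\
\pi^i_l:=\frac1h\int_{t_i+lh}^{t_i+(l+1)h}\Prb\bigl(u(t)\in\cdot\mid\cG_i\bigr)\,dt,\qquad\Omega_i:=\{o_l\le\ell\text{ for all }l<i\}.
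\end{gather*}
Let $\mathcal K_i$ be the discounted running costs of the period $[t_i,t_{i+1})$, computed without stopping.

\begin{lemma}\label{LemSample}
We have $|\E_i\zeta_i|\le C\eps$, $\E_i\zeta_i\zeta_i\tp\ge\Id/C$ and $\Prb(o_i>t\mid\cG_i)\le Ce^{-t^2/C}$. Outside a negligible event, $\Omega_{N+1}$ occurs and $|\sx_j-\sx_i|\le\ell\sqrt{j-i}$ for all $i\le j\le N$. On $\Omega_i$, for all $z\in(\R^d)^i$ with $|z|\le\rho$,
\begin{gather*}
|\E_i\zeta_i-\eps b_i(\sx+z,\pi^i)|\le C\rho\eps\,\omega(\eps),\qquad|\E_i\zeta_i\zeta_i\tp-\sigma_i(\sx+z)^2|\le C\varsigma,\\
|\E_i\mathcal K_i-\eps^2k_i(\sx+z,\pi^i)|\le C\rho\eps^2\omega(\eps).
\end{gather*}
\end{lemma}

\begin{proof}
The process $X$ is the sum of a drift part, which moves by at most $Ch$ per time step, and a martingale. The martingale either has a bounded diffusion coefficient or has steps bounded by $C\sqrt h$. The tail bounds therefore follow from the exponential martingale inequality or from Azuma's inequality.

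Recall that $\delta_M\le\eps^\alpha$. Up to errors $C\eps^\alpha$, the quantities $\eps^{-1}\E_i\zeta_i$ and $\E_i\zeta_i\zeta_i\tp$ are the conditional expectations of the averages of $b(X_t,u(t))$ and $a(X_t)$ over $[t_i,t_{i+1})$. For the chain the averages run over grid points. This proves the first two assertions.

Let $\hat\sx$ be the path built from $(\sx_1,\dots,\sx_i)$. By (i) and \eqref{EqEpsM},
\[
\|X_t-\hat\sx_{t_i+lh}\|\le C\eps\bigl(1+\max_{j\le i}o_j\bigr)\qquad\text{for }0\le t-t_i-lh\le h,\quad 0\le l<\nu.
\]
On $\Omega_i$ the right-hand side has conditional mean at most $C\ell\eps$. With (A1), (A2) and the definition of $\pi^i$, this gives the last three estimates for $z=0$. The Lipschitz bounds for $b_i,\sigma_i,k_i$ give them for general $z$.
\end{proof}

The next proposition deals with the exit time. Its barrier argument is of a standard kind; compare \citet{BGG}.

\begin{prop}\label{PropCosts}
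Let $z^i$ be $\cG_i$-measurable with values in $(\R^d)^i$ and $|z^i|\le\rho$. Then
\[
\Bigl|J-\E\sum_{i\le N}c_i(\sx+z^i,\pi^i)\Bigr|\le C\ell^2\rho\,\omega(\eps).
\]
\end{prop}

\begin{proof}
Define stopping times $i^-\le i^+$ by
\begin{align*}
i^-&:=\min\{i\mid\dist(X(t_i),O^c)\le3\rho\eps\}\wedge N,\\
i^+&:=\min\{i\mid\dist(X(t_i),O)\ge3\rho\eps\}\wedge N.
\end{align*}
We first show that
\begin{equation}\label{EqTail}
\Prb(i^+-i^->s^2)\le C\rho/s,\qquad0<s\le\sqrt N.
\end{equation}
Work on the event $\{i^-<i^+\}$. By (A4) there is a ball of radius $1/K$ in $O^c$ within distance $3\rho\eps$ of $X(t_{i^-})$. Choose its centre $y$ measurably, and set
\[
U_i:=3\rho+\eps^{-1}\bigl(|X(t_i)-y|-1/K\bigr),\qquad i\ge i^-.
\]
Then $0<U_{i^-}\le6\rho$, and $U_i\le0$ implies $i\ge i^+$. If $U_i>0$, then $U_{i+1}-U_i=e\cdot\zeta_i+O(\eps|\zeta_i|^2)$ for a $\cG_i$-measurable unit vector $e$. This increment has conditional mean $O(\eps)$ and conditional second moment at least $1/C$.

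Let $6\rho<s\le1/(C'\eps)$, where $C'$ is a large constant. Then $U_i(3s-U_i)$ has conditional drift at most $-1/C$ while $0<U_i<s$. Let $\iota$ be the first $i\ge i^-$ with $U_i\notin(0,s)$ or $i=N$. Outside a negligible event the overshoot is at most $\ell$, so that
\[
U_\iota(3s-U_\iota)\ge2s^2\mathbf 1_{\{U_\iota\ge s\}}-4s\ell.
\]
Optional stopping gives $s^2\Prb(U_\iota\ge s)+\E(\iota-i^-)\le C\rho s$. Since $U_\iota<s$ implies $i^+\le\iota$, we obtain \eqref{EqTail} for these $s$. It is trivial for smaller $s$, and follows by monotonicity for larger $s\le\sqrt N$. Integrating,
\begin{equation}\label{EqMoments}
\eps^2\E(i^+-i^-)\le C\rho\eps,\qquad\E\sqrt{i^+-i^-}\le C\rho\ell.
\end{equation}

For $|z|\le\rho$, the point $\phi(0)+\eps(\sx_l+z_l)$ is within $2\rho\eps$ of $X(t_l)$. Hence $\chi_i(\sx+z)=1$ for $i<i^-$ and $\chi_i(\sx+z)=0$ for $i\ge i^+$. On $\Omega_{N+1}$ we also have $t_{i^-}\le\tau\le t_{i^++1}$.

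Consider the running costs. Since $\{i<i^-\}\in\cG_i$, Lemma~\ref{LemSample} shows that the expected contributions of the steps $i<i^-$ agree up to $C\rho\,\omega(\eps)$. By \eqref{EqMoments}, the later steps contribute at most $C\rho\eps$ on either side.

Finally, $c_N(\sx+z^N)$ is a convex combination of the $g_i(\sx+z^N)$ with $i^-\le i\le i^+$. Outside a negligible event it thus differs from $g(X(\tau))$ by at most $C(\rho+\ell\sqrt{i^+-i^-})\,\omega(\eps)$. Now apply \eqref{EqMoments} again.
\end{proof}

\begin{thrm}\label{ThMain}
Assume \textup{(A1)--(A4)}, let $\phi$ be continuous, and let the chain satisfy \textup{(i)--(iii)}. With $\eps_M$ as in \eqref{EqEpsM},
\[
|V^M(\phi)-V(\phi)|\le C\bigl(\omega(\eps_M)+\eps_M^{2\alpha-1}\bigr)\log^{62}\bigl(e+1/\eps_M\bigr),
\]
where $C$ depends only on $K$, $d$, $\bar T$ and $\beta$.
\end{thrm}

\begin{proof}
Let $B^n:=3\sum_{n\le l<N}\Delta^l$. The budget $2B^0$ is small, because $6\kappa(1+\log N)\le\rho$. We show that both minimal costs are within $C\cE$ of the number $w_0^{B^0}$.

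We begin with a change of measure. Fix a control and $\cG_i$-measurable $z^i,v^i$ with $|z^i|\le\rho$ and $|v^i|\le6\kappa/H$. Let $\mathsf g_i$ be the Gaussian law with mean $v^i+\eps b_i(\sx+z^i,\pi^i)$ and covariance $\sigma_i(\sx+z^i)^2$. By Lemma~\ref{LemSample} and \eqref{EqH}, this mean differs from $\E_i\zeta_i$ by at most $C\eps\cE$ on $\Omega_i$.

Let $\zeta_i^\flat$ be $\zeta_i\mathbf 1_{\{|\zeta_i|\le\ell\}}$ minus its conditional mean. The matrix $\E_i\zeta_i(\zeta_i^\flat)\tp=\E_i\zeta_i\zeta_i\tp+O(\eps^2)$ has a bounded inverse. So there is a $\cG_i$-measurable $\theta_i$ with $|\theta_i|\le C\eps\cE$ such that $\E_i[(1+\theta_i\cdot\zeta_i^\flat)\zeta_i]$ is the mean of $\mathsf g_i$ on $\Omega_i$. Off $\Omega_i$ put $\theta_i:=0$. The factors of $L:=\prod_{i<N}(1+\theta_i\cdot\zeta_i^\flat)$ lie in $[\frac12,2]$ and have conditional mean one. Moreover,
\[
\E(L-1)^2\le(1+C\eps^2\cE^2)^N-1\le C\cE^2.
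\]
Denote expectation under $L\cdot\Prb$ by $\tilde\E$. Under this measure the complement of $\Omega_N$ is still negligible. On $\Omega_i$, the new conditional law of $\zeta_i$ and the law $\mathsf g_i$ satisfy \eqref{EqMatch}, since second moments have changed by at most $C\eps$. As $\sum_ic_i$ is bounded, Proposition~\ref{PropCosts} gives
\begin{equation}\label{EqTilted}
\Bigl|J-\tilde\E\sum_{i\le N}c_i(\sx+z^i,\pi^i)\Bigr|\le C\cE.
\end{equation}

For the bound from below, take any control and $z^i=0$, $v^i=0$. Use the action $(\pi^n,0,0)$ in \eqref{EqBellman}. Then apply Proposition~\ref{PropExchange} with $B=B^{n+1}$, with the Gaussian step as $\zeta$ and with $\zeta_n$ as $\zeta'$. On $\Omega_n$ this yields
\[
w_n^{B^n}(\sx)\le c_n(\sx,\pi^n)+\tilde\E\bigl(w_{n+1}^{B^{n+1}}(\sx)\mid\cG_n\bigr)+\eps^3,\qquad n<N.
\]
Since $B^N=0$, we have $w_N^{B^N}=c_N$. Summing over $n$ and using \eqref{EqTilted}, we find $w_0^{B^0}\le J+C\cE$.

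For the bound from above, let $\check B^n:=2B^0-B^n$. Thus $\check B^0=B^0$ and $\check B^{n+1}=\check B^n+3\Delta^n$. At time $t_n$, $n\le N$, choose an action $(\pi^n,z^n,v^n)$ which is $\eps^3$-optimal in \eqref{EqBellman} for $w_n^{\check B^n}(\sx)$. Take the first such action in a fixed dense sequence of actions whose measures have finite support. Draw $u$ on $[t_n+lh,t_n+(l+1)h)$ from $\pi_l^n$, using fresh randomness, and keep $u$ constant after $t_{N+1}$.

This control is admissible. In the case of the chain it takes finitely many values, because only finitely many histories occur. The chosen $\pi^n$ agrees with the one defined at the start of this section. Apply Proposition~\ref{PropExchange} with $B=\check B^n$ and the roles of the two steps reversed. On $\Omega_n$,
\[
c_n(\sx+z^n,\pi^n)+\tilde\E\bigl(w_{n+1}^{\check B^{n+1}}(\sx)\mid\cG_n\bigr)\le w_n^{\check B^n}(\sx)+2\eps^3,\qquad n<N.
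\]
Also $c_N(\sx+z^N)\le w_N^{\check B^N}(\sx)+\eps^3$. Summing over $n$ and using \eqref{EqTilted}, we find $J\le w_0^{B^0}+C\cE$.
\end{proof}

The bound \eqref{EqIntro} is the case $\omega(s)=Ks^{\alpha_0}$, $\eps_M=O(\sqrt h)$. In general, $V^M(\phi)\to V(\phi)$ as soon as $\delta_M\to0$. For continuous initial segments this contains the convergence theorem of \citet{FR}, with their $o(h)$ terms understood uniformly. Indeed, their costs matter only near a compact interval, where they are uniformly continuous. Initial segments with jumps, which they admit along suitable grids, are not covered here.

We conclude with the lower bound. It uses the observation, going back to \citet{ER}, that increments over windows of logarithmic length reveal the tails of the step distribution.

\begin{prop}
Let $\alpha_0\in(0,1]$ and $K\ge1$. Take $d=1$, $r=1$, $\bar T=2$, $O=(-1,1)$, $\phi=0$, $\sigma=1$, $k=0$ and a single action. For every large $M$ there are $b$ and $g$ satisfying \textup{(A1)} with $\omega(s)=s^{\alpha_0}$ such that
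\[
V(\phi)-V^M(\phi)\ge c\,\bigl(\sqrt h\log(1/h)\bigr)^{\alpha_0}
\]
for every chain that starts from the zero segment, satisfies \textup{(iii)} and has conditional mean increments exactly $hb$. The constant $c>0$ depends only on $K$.
\end{prop}

\begin{proof}
Let $j:=\lfloor\log M/(2(K+1)^2)\rfloor$. Let $b:=F^{\alpha_0}$, where $F$ is the $1$-Lipschitz function
\[
F(\psi):=1\wedge\tfrac12\max_{0\le i<\lfloor M/j\rfloor}\Bigl(\bigl|\psi(-ijh)-\psi(-(i+1)jh)\bigr|-Kj\sqrt h\Bigr)^+.
\]
Let $g(x):=(2+x)/4$ on $[-2,2]$, continued by constants. By (iii), $b$ vanishes on all segments of the chain. The chain is therefore a martingale, and $V^M(\phi)=g(0)$. On the other hand,
\[
V(\phi)=g(0)+\tfrac14\E\int_0^\tau b(X_t)\,dt.
\]
Fix $t\in[1,2]$. Under Wiener measure the increments in $F(X_t)$ are independent. For large $M$, each exceeds $(K+1)j\sqrt h$ in modulus with probability at least $e^{-(K+1)^2j}\ge M^{-1/2}$. Hence $F(X_t)\ge j\sqrt h/2$ with probability tending to one. The event $\{F(X_t)\ge j\sqrt h/2,\ \tau=2\}$ thus has Wiener probability bounded below. Since $|b|\le1$, Girsanov's theorem and the Cauchy--Schwarz inequality give the same for the law of $X$. Integration over $t$ completes the proof.
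\end{proof}

The drift in this example depends on $M$, but its bound and its modulus do not, so the estimate is directly comparable with Theorem~\ref{ThMain}. For $\alpha_0=1$ the example belongs to the class of \citet{FR}.

\section*{Appendix}

We use two known inequalities. First, real martingale differences satisfy
\[
\Bigl\|\sum_ld_l\Bigr\|_p^2\le(p-1)\sum_l\|d_l\|_p^2,\qquad p\ge2
\]
\citep[Theorem 2.1]{Ri}. Second, let $\eta,\eta'$ be independent copies of a centred Gaussian vector, and let $F$ be locally Lipschitz with polynomially bounded gradient. With $\partial_\theta$ the derivative in direction $\theta$,
\begin{equation}\label{EqPisier}
\E|F(\eta)-\E F(\eta)|\le2\,\E|\partial_{\eta'}F(\eta)|
\end{equation}
\citep[Theorem 2.2]{Pi}. Recall that $q=\ell^2$.

\begin{lemma}\label{LemTools}
\textup{(a)} If $\|U\|_2\le\eps^{-C}$, then $\|UU'\|_1\le C\|U'\|_q\bigl(\|U\|_1+O(\eps^\infty)\bigr)$.

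\textup{(b)} Martingale differences in $\R^d$ satisfy
\[
\Bigl\|\max_{i\le j}\Bigl|\sum_{l<i}d_l\Bigr|\Bigr\|_q\le C\ell\sqrt j\max_l\|d_l\|_q.
\]

\textup{(c)} Consider two laws for a sequence of $j\le H$ steps. Under both, let each step be conditionally Gaussian with covariance between $\Id/C$ and $C\Id$. At every history, let the two means and the two covariances differ by at most $C\varsigma$. Then the density $L$ of either law with respect to the other satisfies $\|L-1\|_q\le C\vartheta_j$.
\end{lemma}

\begin{proof}
For (a), split along the event $\{|U'|>e\|U'\|_q\}$, which has probability at most $e^{-q}$, and use H\"older's inequality on it. Part (b) combines the inequalities of Rio and Doob.

In (c), the logarithm of a one-step density ratio is bounded in modulus by $C\varsigma(1+|\eta|^2)$, where $\eta$ is the standardised step. So this ratio is within $Cq\varsigma$ of $1$ in conditional $L^q$ norm. Let $L_i$ be the product of the first $i$ ratios. By (b),
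\[
\max_i\|L_i-1\|_q\le C\vartheta_j\bigl(1+\max_i\|L_i-1\|_q\bigr),
\]
and $\vartheta_j\le\ell^{-5}$ gives the claim.
\end{proof}

The following estimate bounds the distance of the value function from quadratic polynomials by its sensitivity to the budget. As in Campanato's approach to Schauder theory, we compare with frozen coefficients on each dyadic scale.

\begin{lemma}\label{LemReg}
In the setting of the proof of Proposition~\ref{PropExchange}, the following holds for almost every $\lambda\in(0,1)$. Put $\cA:=\eps^4-\E\partial_\lambda f_m(\lambda,G_m)$. There is a polynomial $Q$ of degree at most two, with coefficients bounded by $\eps^{-C}$, such that
\[
\E|f_m(\lambda,G_m)-Q(G_m)|+\ell\varsigma|\nabla^2Q|\le C\cA/\ell.
\]
\end{lemma}

\begin{proof}
By the theorems of Rademacher and Fubini, for almost every $\lambda$ each $f_j$ is differentiable at $(\lambda,y)$ for almost every $y$. Fix such a $\lambda$. By Lemma~\ref{LemShift}, all first derivatives are bounded by $\eps^{-3}$. Thus Lemma~\ref{LemTools}(a) applies below, and its $O(\eps^\infty)$ terms are absorbed by $\cA/\kappa$.

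Put $s_l(y):=\sigma_{n+l}([y])$ for $l\ge m$ and $s_l:=s_l^\circ$ for $l<m$. These functions are smooth and $\varsigma$-Lipschitz, with $s_l(0)=s_l^\circ$. Define
\[
Y_0:=0,\qquad Y_{l+1}:=Y_l+s_l(Y)\eta_l,\quad l<H.
\]
Then $Y_m=G_m$, and $\eta\mapsto Y$ is a diffeomorphism. In this proof $\E_i$ denotes conditioning on $Y_0,\dots,Y_i$.

Let $\Prb^*$ agree with $\Prb$ up to step $m$. Afterwards let $[Y]$ follow the optimal feedback for the budget $B+(1+\lambda)\Delta^n$. This budget is small, so Lemma~\ref{LemTools}(c) applies to $\Prb$ and $\Prb^*$. Norms refer to $\Prb$. Write $\nabla_l$ for the gradient in $y_l$, and set
\[
A_j:=-\partial_\lambda f_j(\lambda,Y)\ge0,\qquad Z_j:=\nabla_jf_j(\lambda,Y).
\]

\emph{Step 1: consequences of Lemma~\ref{LemShift}.} Almost surely, for $m\le i\le j\le H$,
\begin{equation}\label{EqFour}
\begin{gathered}
\E_i^*A_j\le A_i,\qquad\sum_{m\le l<j}|\nabla_lf_j(\lambda,Y)|\le\frac j\kappa A_j,\\
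|Z_i-\E_i^*Z_j|\le\frac j\kappa A_i,\qquad|Z_H|\le\frac H\kappa A_H.
\end{gathered}
\end{equation}
The first inequality comes from differentiating \eqref{EqShift} with $y=0$. Raising $\lambda$ by $tj/\kappa$ permits an additional displacement of size $t$ at each of the positions $m,\dots,j$. So the second follows from \eqref{EqEdit}, on moving each $y_l$, $l<j$, in the direction of $\nabla_lf_j$.

For the third, let $e$ be a unit vector. Use \eqref{EqShift} with the positions $i,\dots,j$ shifted by $te$, and then remove the shifts before $j$ by \eqref{EqEdit}. With $\mathbf 1_i$ the indicator of position $i$, this gives
\[
f_i(\lambda+tj/\kappa,Y+te\mathbf 1_i)-f_i(\lambda,Y)\le\E_i^*\bigl(f_j(\lambda,Y+te\mathbf 1_j)-f_j(\lambda,Y)\bigr).
\]
Divide by $t$ and let $t\downarrow0$, using dominated convergence. For the fourth, note that $\Delta^n$ also contains the drift allowance $\kappa/H$ at step $n+H$. Hence \eqref{EqShift}, run beyond step $N$, gives $f_H(\lambda+tH/\kappa,Y+te\mathbf 1_H)\le f_H(\lambda,Y)$.

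The first inequality in \eqref{EqFour} and Lemma~\ref{LemTools}(a),(c), applied under $\Prb^*$, show that
\begin{equation}\label{EqA}
\|A_j\|_1\le C\cA,\qquad m\le j\le H.
\end{equation}

\emph{Step 2: derivatives with respect to the noise.} Fix $j\in\{2m,4m,\dots,H\}$ and put
\[
\tilde Z:=Z_j-\E Z_j,\qquad F(\eta):=f_j(\lambda,Y)-(\E Z_j)\cdot Y_j,\qquad\mathsf e_j:=j\cA/\kappa+\vartheta_j\|\tilde Z\|_1.
\]
For a direction $\theta=(\theta_l)_{l<j}$ let $\dot Y:=\partial_\theta Y$ and $\dot G:=\partial_\theta G$. Then $\dot G_i=\sum_{l<i}s_l^\circ\theta_l$ and
\[
\dot Y_i-\dot G_i=\sum_{l<i}\bigl(s_l(Y)-s_l^\circ\bigr)\theta_l+\sum_{l<i}\bigl(Ds_l(Y)\dot Y\bigr)\eta_l.
\]
Since $\|\eta_l\|_q\le C\ell$, Lemma~\ref{LemTools}(b) gives $\|s_l(Y)-s_l^\circ\|_q\le\vartheta_j$. It also bounds the maximum of the second sum in $L^q$ by $\vartheta_j\|\max_i|\dot Y_i|\|_q$. Consequently,
\begin{equation}\label{EqTangent}
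\bigl\|\max_{i\le j}|\dot Y_i|\bigr\|_q\le C\mathsf b,\qquad\|\dot Y_j-\dot G_j\|_q\le C\mathsf b\,\vartheta_j
\end{equation}
in two cases. If $\theta$ is deterministic with $\sum_l|\theta_l|\le C$, it holds with $\mathsf b=1$, by the triangle inequality for $\dot G$ and the first sum. If $\theta=\eta'$ is an independent copy of $\eta$, it holds with $\mathsf b=\ell^2\sqrt j$, by Lemma~\ref{LemTools}(b) for the same terms.

For $v\in\R^d$ let $\Theta v:=(s_l^\circ\Sigma_j^{-1}v)_{l<j}$. This direction has $\dot G_j=v$, and $\eta-\Theta G_j$ is independent of $G_j$. Let $G'$ be built from $\eta'$. By linearity and independence, \eqref{EqTangent} holds with $\mathsf b=\ell^2\sqrt j$ also for $\theta=\eta'-\Theta G_j'$. For this direction $\dot G_j=0$.

By the chain rule, $\partial_\theta F=\sum_{m\le l<j}\nabla_lf_j\cdot\dot Y_l+\tilde Z\cdot\dot Y_j$. From \eqref{EqFour}--\eqref{EqTangent} and Lemma~\ref{LemTools}(a) we obtain, in all three cases,
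\begin{equation}\label{EqDF}
\|\partial_\theta F-\tilde Z\cdot\dot G_j\|_1\le C\mathsf b\,\mathsf e_j.
\end{equation}

\emph{Step 3: passing from scale $j$ to scale $i=j/2$.} Let $\bar F(G_j):=\E(F\mid G_j)$. Apply \eqref{EqPisier} conditionally on $G_j$, and use \eqref{EqDF} with $\theta=\eta'-\Theta G'_j$. This gives
\[
\|F-\bar F(G_j)\|_1\le C\ell^2\sqrt j\,\mathsf e_j.
\]
For a unit vector $e$ let $\theta_l:=s_l^\circ(\Sigma_j-\Sigma_i)^{-1}e\,\mathbf 1_{\{l\ge i\}}$. Like $\Theta e$, this direction has $\dot G_j=e$. Therefore
\[
\partial_\theta[\bar F(G_j)]=e\cdot\nabla\bar F(G_j)=\E(\partial_{\Theta e}F\mid G_j).
\]
Gaussian integration by parts in $\eta_i,\dots,\eta_{j-1}$ now yields
\[
\E_i\partial_\theta F-\E_i\E(\partial_{\Theta e}F\mid G_j)=\E_i\Bigl(\bigl(F-\bar F(G_j)\bigr)\sum_l\theta_l\cdot\eta_l\Bigr).
\]
As $\|\sum_l\theta_l\cdot\eta_l\|_q\le C\ell/\sqrt j$, the right-hand side has $L^1$ norm at most $C\ell^3\mathsf e_j$. Applying \eqref{EqDF} to both terms on the left, we get
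\[
\|\E_iZ_j-\E_i\E(Z_j\mid G_j)\|_1\le C\ell^3\mathsf e_j.
\]
Let $L$ be the density ratio of $\Prb^*$ and $\Prb$ for the steps from $i$ to $j$. By Lemma~\ref{LemTools}(a),(c), the difference $\E_i^*Z_j-\E_iZ_j=\E_i((L-1)\tilde Z)$ has $L^1$ norm at most $C\mathsf e_j$. By \eqref{EqFour} and \eqref{EqA}, so has $Z_i-\E_i^*Z_j$.

Define $\Xi_i:=Z_i-\E_i\E(Z_{2i}\mid G_{2i})$ for $i=m,2m,\dots,H/2$, and $\Xi_H:=Z_H$. The estimates above and the last inequality in \eqref{EqFour} show that
\begin{equation}\label{EqXi}
\|\Xi_i\|_1\le C\ell^3\mathsf e_{2i}\quad(i<H),\qquad\|\Xi_H\|_1\le CH\cA/\kappa.
\end{equation}

\emph{Step 4: summing over the scales.} From now on $i$ and $j$ range over $m,2m,\dots,H$; there are at most $3\ell$ such numbers. Let
\[
\cN:=\cA/\kappa+\max_j\|\Xi_j\|_1/j.
\]
For $j>i$ we have $\E_i\E(\Xi_j\mid G_j)=\psi_{ij}(G_i)$, where $\psi_{ij}$ is the convolution of a bounded function with the law of $G_j-G_i$. Downward induction on $i$ gives
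\begin{equation}\label{EqDuhamel}
Z_i=\Xi_i+\sum_{j>i}\psi_{ij}(G_i).
\end{equation}
Differentiating the Gaussian kernel and using Lemma~\ref{LemTools}(a), we find
\begin{equation}\label{EqPsi}
\|\nabla\psi_{ij}(G_i)\|_1\le C\ell\sqrt j\,\cN,\qquad\|\nabla^2\psi_{ij}(G_i)\|_1\le C\ell^2\cN.
\end{equation}
Inequality \eqref{EqPisier} implies the Poincar\'e inequality
\begin{equation}\label{EqPoincare}
\|\psi(G_i)-\E\psi(G_i)\|_1\le C\sqrt i\,\|\nabla\psi(G_i)\|_1.
\end{equation}
Together, \eqref{EqDuhamel}--\eqref{EqPoincare} give $\|Z_i-\E Z_i\|_1\le C\ell\sqrt{iH}\,\cN$. Hence $\mathsf e_j\le j(\cA/\kappa+C\ell\vartheta_H\cN)$, and \eqref{EqXi} becomes
\[
\cN\le C\ell^3\cA/\kappa+C\ell^4\vartheta_H\cN.
\]
Since $\vartheta_H\le\ell^{-5}$ and $\kappa=\ell^{14}$, we conclude that $\cN\le C\ell^{-11}\cA$.

\emph{Step 5: the polynomial.} Write $f:=f_m(\lambda,\cdot)$, so that $Z_m=\nabla f(G_m)$. Let $\Psi:=\sum_{j>m}\psi_{mj}$ and $S_0:=\E\nabla\Psi(G_m)$. By \eqref{EqPsi},
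\[
|S_0|\le C\ell\sqrt H\,\cN,\qquad\|\nabla^2\Psi(G_m)\|_1\le C\ell^3\cN.
\]
Put $U:=Z_m-\E Z_m-S_0G_m$. By \eqref{EqDuhamel} and two applications of \eqref{EqPoincare}, $\|U\|_1\le C\ell^3m\cN$.

The matrix $S:=\E[Z_m(\Sigma_m^{-1}G_m)\tp]$ is symmetric, by integration by parts. We have $S-S_0=\E[U(\Sigma_m^{-1}G_m)\tp]$, so $|S-S_0|\le C\ell^4\sqrt m\,\cN$ by Lemma~\ref{LemTools}(a). Let $Q$ have gradient $y\mapsto\E Z_m+Sy$ and satisfy $\E Q(G_m)=\E f(G_m)$. Its coefficients are bounded by $\eps^{-C}$. By \eqref{EqPoincare} once more,
\[
\|f(G_m)-Q(G_m)\|_1\le C\ell^4m^{3/2}\cN\le C\ell^{10}\cN\le C\cA/\ell.
\]
Finally, $\varsigma\sqrt H\le\ell^{-8}$ gives $\ell\varsigma|S|\le C\cN\le C\cA/\ell$.
\end{proof}

\end{document}
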